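# Thinning Poisson processes online with finitely many deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines when, and at what cost, one Poisson point pattern can be turned into another by deleting finitely many points. The intensity measures $\mu\le\lambda$ are sigma-finite, live on a time axis with an arbitrary mark space, and give no mass to single time instants. Finitely many deletions suffice exactly when the Hellinger distance of the intensities is finite, and then every decision can be made online. The construction rests on an identity for finite intensities: deleting the points at which the running likelihood ratio sets a record above a suitable random level leaves an exact Poisson sample. A lower bound for all thinnings, including those that see the future, matches the construction up to universal constants for every truncated mean of the number of deletions. It yields an exact criterion for fractional moments, and shows that finiteness of the Rényi divergences of all finite orders implies no moment bound. For inputs with finite intensity on bounded time intervals, the existence theorem extends to history-dependent targets.

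**Keywords:** Poisson random measure, thinning, causal coupling, likelihood ratio, Hellinger distance, Tsallis divergence, tempered stable process

## 1 Introduction

Thinning is the standard way to simulate one Poisson point pattern (PP) from another [14, 15]. Let $P_\lambda$ denote the Poisson PP distribution with intensity measure $\lambda$, and let $\mu\le\lambda$ have density $\phi=d\mu/d\lambda$. If each point $x$ of a sample from $P_\lambda$ is kept independently with probability $\phi(x)$, the result has law $P_\mu$. The number $D$ of deleted points is Poisson distributed, with mean
$$
\mathbb E D=\int(1-\phi)\,d\lambda. \tag{1.1}
$$
No dependent deletion rule with the same output law can change this mean.

The two laws can nevertheless be close when (1.1) is infinite. Leskelä [13], extending results such as [21] to general measurable spaces, shows that $P_\mu\ll P_\lambda$ as soon as the Hellinger distance $H(\lambda,\mu)$ is finite. For $\mu\le\lambda$ this means
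$$
\int(1-\phi)^2\,d\lambda<\infty. \tag{1.2}
$$
With simulation in view, he also proves that finite Hellinger distance characterises the pairs of Poisson laws that admit a common dominating Poisson law. The question studied here is how far these statements about laws can be strengthened to statements about samples.

The difficult case is when (1.2) holds and (1.1) is infinite. An example is the reduction of rate $1+(1+t)^{-\gamma}$ to rate $1$, with $\frac12<\gamma\le1$. General coupling theory [8] produces processes that eventually agree. Jaffe [11] treats point processes that agree outside a compact set, and relates the Poisson case to the Hellinger distance. Such couplings may use the entire future of the input and may insert points. In discrete time, Beiglböck and Zona [3, Section 3] construct a causal coupling that minimises the probability of any disagreement. Their objective does not count the disagreements after the first.

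### 1.1 Main contributions

Assume that $\lambda$ gives no mass to single time instants. The first contribution is an explicit online thinning, called the record rule, for inputs with finite intensity on bounded time intervals (Theorem 3.1). It uses one exponential random variable, has exactly the required output law, and postpones the first deletion as long as any online rule can. The retention probabilities may depend on the earlier output. With restarts, the rule reaches every such target that is absolutely continuous with respect to the input law by finitely many deletions (Theorem 3.3).

The second contribution is a lower bound for Poisson targets, together with a matching online construction (Theorem 4.1). Under (1.2), for an explicit function $K$, every thinning satisfies
$$
\mathbb E\min(D,n)\ge\tfrac19\min(n,K(n)),\qquad n\ge1.
$$
One online rule satisfies the reverse inequality, with constant $11$, for all $n$ at once. This determines which fractional moments of $D$ can be finite (Theorem 4.3). It also shows that finite Rényi divergences guarantee almost sure finiteness and no moment of any kind (Theorem 4.5). A further lower bound describes how long an online rule must remember its past (Theorem 4.6).

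In the example above, with $\frac12<\gamma<1$, the online rule has $\mathbb P(D\ge n)\asymp n^{1-2\gamma}$, and no thinning has a tail of smaller order.

### 1.2 Outline

Section 2 fixes the setting. Section 3 presents the record rule, and Section 4 the bounds on the number of deletions. Section 5 treats dominating Poisson PPs, inhomogeneous Poisson processes and stable processes. The longer proofs are collected in Section 6, and Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Poisson PPs

Let $E$ be any measurable space, and put $S=(0,\infty)\times E$ and $S_t=(0,t]\times E$. The first coordinate of $x\in S$ is its *time* $\tau(x)$. Unless stated otherwise, $\lambda$ is a sigma-finite measure on $S$ such that
$$
\lambda(\{t\}\times E)=0\quad\text{for all } t. \tag{2.1}
$$
A Poisson PP on an arbitrary space fits this setting once its points are given independent uniform time stamps.

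A sample $\eta=\sum_i\delta_{X_i}$ from $P_\lambda$ is always taken together with its points [12, Corollary 3.7]. By (2.1), their times are almost surely distinct. We use the Mecke equation
$$
\mathbb E\sum_i F(X_i,\eta-\delta_{X_i})=\int \mathbb E F(x,\eta)\,\lambda(dx),\qquad F\ge0,
$$
and its version for $k$-tuples of distinct points [12, Chapter 4]. The notation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants.

### 2.2 Thinnings

A *thinning* of the input $\eta$ is a pattern $\zeta=\sum_i I_i\delta_{X_i}$, where the $I_i\in\{0,1\}$ are random variables that may depend on $\eta$ and on each other in any way. The number of deletions is $D=\sum_i(1-I_i)$.

A thinning is *online* if there is a random element $U$, independent of $\eta$, such that the decision about a point $x$ is a measurable function of $x$, $U$, and the input before time $\tau(x)$.

If $\zeta$ has law $P_\mu$, we speak of a thinning *from $P_\lambda$ to $P_\mu$*. Comparing expected counts on sets of finite $\lambda$-measure gives $\mu\le\lambda$ and (1.1).

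### 2.3 History-dependent targets

In this subsection assume that $\lambda(S_t)<\infty$ for all $t$, and list patterns in time order. A *retention function* is a measurable function $\phi(x,y)\in[0,1]$ of a point $x$ and a pattern $y$ that depends on $y$ only through its points before $\tau(x)$.

*Ordinary thinning* keeps $x$ with probability $\phi(x,\zeta)$, using a fresh coin for every point [15]. Denote its output law by $Q_\phi$. Given the first $k$ output points, the last of them at time $s$ (with $s=0$ if $k=0$), the next one has the sub-probability distribution
$$
\phi(x)\exp\Big(-\int_{S_{\tau(x)}\setminus S_s}\phi\,d\lambda\Big)\lambda(dx),\qquad \tau(x)>s. \tag{2.2}
$$
Here $\phi$ is evaluated at those $k$ points. Multiplying these distributions gives the usual likelihood ratio [10] of $Q_\phi$ with respect to $P_\lambda$ on $S_t$:
$$
Z_t(y)=\prod_{x\in y\cap S_t}\phi(x,y)\;\exp\Big(\int_{S_t}(1-\phi(x,y))\,\lambda(dx)\Big). \tag{2.3}
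$$
Under $P_\lambda$, this is a right-continuous martingale with $Z_0=1$. If $\phi$ does not depend on $y$, then $Q_\phi=P_\mu$ with $d\mu=\phi\,d\lambda$.

### 2.4 Divergences

The Hellinger distance of sigma-finite measures with densities $f,g$ with respect to $\nu$ is given by $H^2=\frac12\int(\sqrt f-\sqrt g)^2d\nu$. It satisfies the triangle inequality. We need two results from [13], both valid on arbitrary measurable spaces.

- The Hellinger distance of the laws satisfies $H^2(P_\lambda,P_\mu)=1-e^{-H^2(\lambda,\mu)}$ [13, Theorem 5.3]. In particular, $H(\lambda,\mu)=\infty$ implies $P_\lambda\perp P_\mu$.
- For $0<\alpha<\infty$, the Rényi divergence $R_\alpha(P_\lambda\|P_\mu)$ equals the Tsallis divergence $T_\alpha(\lambda\|\mu)$ [13, Theorem 5.1]. The latter is the $\nu$-integral of $(\alpha f+(1-\alpha)g-f^\alpha g^{1-\alpha})/(1-\alpha)$, or of $f\log(f/g)+g-f$ when $\alpha=1$.

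For $\mu\le\lambda$, write
$$
\varepsilon=1-\frac{d\mu}{d\lambda},\qquad \sigma^2=\int\varepsilon^2\,d\lambda=T_2(\mu\|\lambda).
$$
Since $\varepsilon/2\le1-\sqrt{1-\varepsilon}\le\varepsilon$, the conditions $\sigma<\infty$ and $H(\lambda,\mu)<\infty$ are equivalent.

## 3 The record rule

This section defines the basic online thinning and uses it to characterise absolute continuity. Throughout the section, $\lambda(S_t)<\infty$ for all $t$, and $\phi$ is a retention function.

### 3.1 Definition

The rule maintains a balance $W_t\ge0$.

1. The initial balance $W_0$ is standard exponential and independent of the input.
2. Over a time interval $(s,t]$ without input points, the balance grows by $\int_{S_t\setminus S_s}(1-\phi(x,\zeta))\,\lambda(dx)$.
3. An input point $x$ at time $t$ has price $c=-\log\phi(x,\zeta)\in[0,\infty]$. If $W_{t-}\ge c$, the point is kept and $W_t=W_{t-}-c$. Otherwise it is deleted and $W_t=0$.

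For a Poisson target with $\phi>0$, let $L_t=1/Z_t(\eta)$ be the likelihood ratio of $P_\lambda$ to $P_\mu$ on $S_t$, evaluated at the input. Then
$$
W_t=\max\Big\{W_0,\ \sup_{s\le t}\log L_s\Big\}-\log L_t .
$$
Thus the rule deletes exactly those points at which $L$ exceeds both $e^{W_0}$ and all its earlier values.

### 3.2 Properties

**Theorem 3.1.** *Assume that $\lambda(S_t)<\infty$ for all $t$.*

*(i) The output of the record rule has law $Q_\phi$.*

*(ii) Every online thinning with output law $Q_\phi$ satisfies, for each $t$,*
$$
\mathbb P(\text{no deletion in }S_t\mid\eta)\le\inf_{s\le t}Z_s(\eta)\quad\text{a.s.},
$$
*and the record rule attains equality.*

*(iii) If $\int_S(1-\phi(x,y))^2\lambda(dx)\le v^2$ for all $y$, where $v\ge0$, then the record rule has $\mathbb P(D>0)\le3v$.*

*Proof.* Section 6.1. ∎

The reason for (i) is that the balance remains standard exponential for an observer who sees only the output. That observer assigns probability $e^{-c}=\phi$ to the retention of the next point. The deletions themselves occur in clusters, at times when the balance is near zero.

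**Remark 3.2.** The balance follows a reflected log-likelihood recursion of the kind used in Page's CUSUM procedure [16] and in block verification for speculative decoding [20]. Part (ii) is a point process counterpart of the discrete-time optimum in [3].

In the time-homogeneous Poisson case, $\log L$ is a Lévy process without negative jumps. Removing the jumps of such a process across its previous supremum is Bertoin's extension [5] of Pitman's transform [17], so that case of (i) should be regarded as essentially known. For constant rates, Burke's theorem [6] gives another online thinning with clustered deletions. The results below need (i) for retention probabilities that vary with time, mark and history.

### 3.3 Absolute continuity

**Theorem 3.3.** *Assume that $\lambda(S_t)<\infty$ for all $t$. For every retention function $\phi$, the following are equivalent:*

*(i) Some online thinning has output law $Q_\phi$ and $D<\infty$ almost surely.*

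*(ii) Some thinning has output law $Q_\phi$ and $D<\infty$ almost surely.*

*(iii) $Q_\phi\ll P_\lambda$.*

*Proof.* (i)⇒(ii) is immediate.

(ii)⇒(iii). This is the deletion tolerance of Poisson PPs (compare [9]). Let $P_\lambda(F)=0$. By the Mecke equation, the expected number of $k$-tuples of points whose removal leaves a pattern in $F$ is $\int P_\lambda(F)\,d\lambda^k=0$. This holds for every $k\ge0$, so $Q_\phi(F)=0$.

(iii)⇒(i). Under $P_\lambda$, the martingale $Z_t$ converges almost surely to $dQ_\phi/dP_\lambda$. By monotone convergence, $\mathbb E\inf_{t\ge s}Z_t(\eta)\uparrow1$ as $s\to\infty$. Choose times $0=t_0<t_1<\cdots$ tending to infinity such that
$$
1-\mathbb E\inf_{t\ge t_j}Z_t(\eta)\le2^{-j}.
$$
Run the record rule, replacing the balance by a fresh exponential variable at each $t_j$. The output has law $Q_\phi$, by Theorem 3.1(i) applied on each interval conditionally on the earlier output.

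Given the output up to $t_j$, Theorem 3.1(ii) shows that a deletion occurs in $(t_j,t_{j+1}]$ with probability $1-\mathbb E\inf_{t_j\le t\le t_{j+1}}Z_t/Z_{t_j}$. Here $Z$ is evaluated at the given output followed by fresh input. The output up to $t_j$ has density $Z_{t_j}$, so the unconditional probability is
$$
\mathbb E\Big[Z_{t_j}(\eta)-\inf_{t_j\le t\le t_{j+1}}Z_t(\eta)\Big]\le2^{-j}.
$$
By the Borel–Cantelli lemma, only finitely many intervals contain a deletion. Each interval contains finitely many input points. ∎

## 4 The number of deletions

This section gives lower bounds for Poisson targets and shows that online rules attain them. Here $\mu\le\lambda$, and $\lambda(S_t)$ may be infinite.

### 4.1 Matching bounds

For $n>0$, define
$$
K(n)=\inf_{A}\Big\{\int_A\varepsilon\,d\lambda+n\Big(\int_{A^c}\varepsilon^2\,d\lambda\Big)^{1/2}\Big\}, \tag{4.1}
$$
where $A$ ranges over the measurable subsets of $S$. The first term is the mass removed from $A$. The second is $n$ times the square root of the Tsallis divergence of order two on $A^c$. By the Cauchy–Schwarz inequality,
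$$
K(n)\ge\int u\varepsilon\,d\lambda\qquad\text{whenever }0\le u\le1\text{ and }\int u^2d\lambda\le n^2. \tag{4.2}
$$

Suppose that $0<\sigma<\infty$. Section 6.3 constructs sets $S=C_0\supset C_1\supset\cdots$ and numbers $s_j>0$ such that, for $j\ge1$,
$$
\int_{C_j}\varepsilon^2d\lambda=4^{-j}\sigma^2,\qquad \varepsilon\le s_j\text{ on }C_j,\qquad\varepsilon\ge s_j\text{ off }C_j. \tag{4.3}
$$
Each layer $A_j=C_j\setminus C_{j+1}$ has finite $\lambda$-measure, because $\varepsilon\ge s_{j+1}$ there. The *layered record rule* runs independent record rules on the layers and keeps all points outside them. When $\sigma=0$, it keeps everything.

**Theorem 4.1.** *Let $\mu\le\lambda$.*

*(i) If $H(\lambda,\mu)=\infty$, then every thinning from $P_\lambda$ to $P_\mu$ has $D=\infty$ almost surely.*

*(ii) If $H(\lambda,\mu)<\infty$, then every thinning from $P_\lambda$ to $P_\mu$ satisfies*
$$
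\mathbb E\min(D,n)\ge\tfrac19\min(n,K(n))\qquad\text{for all }n\ge1.
$$

*(iii) If $H(\lambda,\mu)<\infty$, then the layered record rule is an online thinning from $P_\lambda$ to $P_\mu$ with $D<\infty$ almost surely and*
$$
\mathbb E\min(D,n)\le11\min(n,K(n))\qquad\text{for all }n\ge1.
$$

*Proof.* Sections 6.2 and 6.3. ∎

The level $n=1$ concerns the probability of any change. For product measures, the corresponding total variation distance is determined up to constants in [2, 19]. A related division of the coordinates into two groups appears in the study of sparse attacks on Gaussian classifiers [7].

**Remark 4.2.** Every nondecreasing concave $\psi$ on the nonnegative integers with $\psi(0)=0$ has the form $\psi(k)=bk+\sum_{n\ge1}w_n\min(k,n)$, with $b,w_n\ge0$. By (1.1) and Theorem 4.1, when $H(\lambda,\mu)<\infty$, knowledge of the future can therefore reduce $\mathbb E\psi(D)$ by a factor of at most $99$.

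### 4.2 Moments and tails

**Theorem 4.3.** *For $\mu\le\lambda$ and $0<p<1$, the following are equivalent:*

*(i) Some thinning from $P_\lambda$ to $P_\mu$ has $\mathbb ED^p<\infty$.*

*(ii) $H(\lambda,\mu)<\infty$, and the layered record rule has $\mathbb ED^p<\infty$.*

*(iii) $\int_0^1\lambda\{\varepsilon>s\}^{(1+p)/2}\,ds<\infty$.*

*Proof.* Section 6.4. ∎

Condition (iii) says that $\varepsilon$ belongs to the Lorentz space $L^{r,1}(\lambda)$ with $r=2/(1+p)$. As $p$ goes from $0$ to $1$, the exponent $r$ moves from that of (1.2) to that of (1.1).

**Proposition 4.4.** *Let $\mu\le\lambda$, and suppose that $\lambda\{\varepsilon>s\}\asymp s^{-\beta}$ as $s\downarrow0$, with $1<\beta<2$. Then the layered record rule has*
$$
\mathbb P(D\ge n)\asymp n^{1-2/\beta}.
$$
*Every thinning from $P_\lambda$ to $P_\mu$ has $\limsup_n n^{2/\beta-1}\mathbb P(D\ge n)>0$ and $\mathbb ED^{2/\beta-1}=\infty$.*

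*Proof.* The hypothesis gives $\int_{\varepsilon>s}\varepsilon\,d\lambda=O(s^{1-\beta})$ and $\int_{\varepsilon\le s}\varepsilon^2d\lambda=O(s^{2-\beta})$. In particular, $\sigma<\infty$. Put $s=n^{-2/\beta}$. Use $A=\{\varepsilon>s\}$ in (4.1), and $u=1\{\varepsilon>Cs\}$ with a large constant $C$ in (4.2). This shows that $K(n)\asymp n^{2-2/\beta}$.

For the layered rule, it follows that $\sum_{k\le n}\mathbb P(D\ge k)\asymp n^{2-2/\beta}$. The terms decrease, which gives the upper tail bound. For a large fixed $M$, the sum over $n<k\le Mn$ is also of order $n^{2-2/\beta}$, which gives the lower tail bound. The last two claims follow from Theorems 4.1(ii) and 4.3. ∎

The next example shows that the finiteness conditions of [13] imply no rate of decay for the tail of $D$.

**Theorem 4.5.** *Let $\psi\colon[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded, and put $\psi(\infty)=\infty$. Let $\lambda$ be Lebesgue measure on $(0,\infty)$. There is a measure $\mu$ with $\lambda/2\le\mu\le\lambda$ such that $R_\alpha(P_\lambda\|P_\mu)$ and $R_\alpha(P_\mu\|P_\lambda)$ are finite for all $0<\alpha<\infty$, while every thinning from $P_\lambda$ to $P_\mu$ has $\mathbb E\psi(D)=\infty$.*

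*Proof.* For $k\ge1$, choose an integer $n_k\ge1$ so large that $m_k=2^{-k}n_k/18$ satisfies $\psi(m_k)\ge4^k$. Take disjoint intervals $J_k$ of lengths $n_k^2$. Set $\varepsilon=2^{-k}/n_k$ on $J_k$ and $\varepsilon=0$ elsewhere.

Then $\varepsilon\le\frac12$ and $\sigma^2=\sum_k4^{-k}<\infty$. On $0\le\varepsilon\le\frac12$, each Tsallis integrand is at most a constant multiple of $\varepsilon^2$. Hence all the divergences are finite.

Taking $u=1_{J_k}$ in (4.2) gives $K(n_k)\ge2^{-k}n_k$. By Theorem 4.1(ii),
$$
2m_k\le\mathbb E\min(D,n_k)\le m_k+n_k\mathbb P(D>m_k).
$$
Thus $\mathbb P(D>m_k)\ge2^{-k}/18$, and $\mathbb E\psi(D)\ge2^k/18$ for every $k$. ∎

### 4.3 Memory

Fix times $0=t_0<t_1<\cdots$ tending to infinity, and put $B_k=(t_{k-1},t_k]\times E$. Let $\mathcal G_k$ be the sigma-algebra generated by the input and output up to time $t_k$. Call an online thinning *forgetful* if its output in $B_k$ is independent of $\mathcal G_{k-2}$ for every $k\ge3$. Ordinary thinning is forgetful, as is any rule that restarts independently in each block. Let $K_k$ be the function (4.1) for the restrictions of $\lambda$ and $\mu$ to $B_k$.

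**Theorem 4.6.** *Let $\mu\le\lambda$ and $H(\lambda,\mu)<\infty$. If $\sum_kK_k(1)<\infty$, then some forgetful thinning from $P_\lambda$ to $P_\mu$ has $D<\infty$ almost surely. Otherwise every forgetful thinning from $P_\lambda$ to $P_\mu$ has $D=\infty$ almost surely.*

*Proof.* If the series converges, run independent layered record rules on the blocks. Each deletes finitely many points, and the $k$th deletes something with probability at most $11K_k(1)$. The Borel–Cantelli lemma gives $D<\infty$.

Conversely, condition a forgetful thinning on an event in $\mathcal G_{k-2}$ of positive probability. The input and output in $B_k$ keep their Poisson laws. By Theorem 4.1(ii), the conditional probability of a deletion in $B_k$ is at least $p_k=\frac19\min(1,K_k(1))$. If the series diverges, then $\sum p_k$ diverges over the even or over the odd indices. For $k$ of that parity, the probability of no deletion in $B_k,B_{k+2},\dots$ is at most $\prod_{i\ge0}(1-p_{k+2i})=0$. ∎

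## 5 Applications

This section applies the results to dominating Poisson PPs, to Poisson processes on the half-line, and to the jumps of stable processes.

### 5.1 Dominating Poisson PPs

The criterion for a common dominating Poisson law in [13, Theorem 5.7] has the following counterpart for samples. The intensities need not be ordered.

**Theorem 5.1.** *Let $\lambda,\mu$ be sigma-finite measures on any measurable space. Samples from $P_\lambda$ and $P_\mu$ can be obtained from a single Poisson PP with sigma-finite intensity, each by almost surely finitely many deletions, if and only if $H(\lambda,\mu)<\infty$. In that case the intensity $\lambda\vee\mu$ works. If the space is $S$ and both measures satisfy (2.1), both thinnings can be online.*

*Proof.* For $\xi=\lambda\vee\mu$, comparing densities gives $H^2(\lambda,\xi)+H^2(\mu,\xi)=H^2(\lambda,\mu)$. Apply Theorem 4.1(iii) twice to one sample from $P_\xi$, attaching time stamps if necessary.

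Conversely, suppose that some intensity $\xi$ works. Then $H(\lambda,\xi)$ and $H(\mu,\xi)$ are finite by Theorem 4.1(i), whose proof does not use time. The triangle inequality gives $H(\lambda,\mu)<\infty$. ∎

### 5.2 Poisson processes

Consider the reduction of rate $1+(1+t)^{-\gamma}$ to rate $1$, with $\gamma>0$. Here $\lambda\{\varepsilon>s\}\asymp s^{-1/\gamma}$ as $s\downarrow0$. Section 4 gives the following.

| Exponent | Ordinary thinning | Best possible, attained online |
|---|---|---|
| $\gamma\le\frac12$ | $D=\infty$ | $D=\infty$ |
| $\frac12<\gamma<1$ | $D=\infty$ | $\mathbb P(D\ge n)\asymp n^{1-2\gamma}$ |
| $\gamma=1$ | $D=\infty$ | $\mathbb ED^p<\infty$ for all $0<p<1$, and $\mathbb ED=\infty$ |
| $\gamma>1$ | $\mathbb ED<\infty$ | $\mathbb ED<\infty$ |

To measure the memory needed when $\frac12<\gamma\le1$, take $t_k=k^a$ with $a\ge1$. Blocks near time $t$ then have length of order $t^\kappa$, where $\kappa=1-1/a$. Taking $A=\emptyset$ in (4.1) and a constant $u$ in (4.2) gives $K_k(1)\asymp k^{(a-1)/2-a\gamma}$. By Theorem 4.6, a forgetful rule with finitely many deletions exists if and only if
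$$
\kappa>2-2\gamma .
$$

### 5.3 Stable and tempered stable processes

Let $X$ be a symmetric $\beta$-stable Lévy process on $[0,1]$, with Lévy measure $|z|^{-1-\beta}dz$ and $0<\beta<2$. The rejection method [18] tempers it by keeping a jump $z$ with probability $e^{-|z|}$. For $\beta\ge1$ this removes infinitely many jumps.

Here $\lambda\{\varepsilon>s\}\asymp s^{-\beta}$, so the layered record rule removes only finitely many jumps for every $\beta<2$. By symmetry, $X_t$ is the limit as $r\downarrow0$ of the sum of its jumps up to time $t$ with $|z|>r$. Subtracting the deleted jumps from $X$ gives the same limit formed from the retained jumps. The result is exactly the symmetric Lévy process with Lévy measure $e^{-|z|}|z|^{-1-\beta}dz$ and no Gaussian part. For $1<\beta<2$, the number of removed jumps has the optimal tail order $n^{1-2/\beta}$.

## 6 Proofs

This section proves Theorems 3.1, 4.1 and 4.3.

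### 6.1 Proof of Theorem 3.1

(i) Let $Y_1,Y_2,\dots$ be the retained points in time order. We prove two statements by induction on $k$:

- The list $(Y_1,\dots,Y_k)$ has the same sub-probability law as under ordinary thinning.
- Given this list, the balance just after $Y_k$ is standard exponential.

For $k=0$, this is the definition of $W_0$.

Condition on $Y_1,\dots,Y_k$, and let $s$ be the time of $Y_k$, with $s=0$ if $k=0$. By the strong Markov property, the input after $s$ is Poisson and independent of $W_s$. Until the next retention, the retention function is a fixed function $\phi(x)$, with price $c(x)=-\log\phi(x)$. For $t\ge s$, put
$$
a(t)=\int_{S_t\setminus S_s}(1-\phi)\,d\lambda,\qquad m(t)=\int_{S_t\setminus S_s}\phi\,d\lambda,\qquad\Lambda(t)=a(t)+m(t).
$$
These functions are continuous by (2.1). For $w\in[0,\infty]$, define
$$
G_t(w)=\mathbb P(\text{nothing is retained in }(s,t],\ W_t\ge w).
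$$

The event in this definition can occur in two ways. There may be no input point in $(s,t]$, in which case $W_t=W_s+a(t)$. Otherwise the last input point $x$, at time $r=\tau(x)$, is deleted, and $W_t=a(t)-a(r)$. The probability that nothing is retained in $(s,r)$ and that a point at $x$ would be deleted is $G_r(0)-G_r(c(x))$. The Mecke equation therefore gives
$$
\begin{aligned}
G_t(w)={}&e^{-\Lambda(t)}\min(1,e^{a(t)-w})\\
&+\int_{S_t\setminus S_s}e^{\Lambda(r)-\Lambda(t)}\,1\{a(t)-a(r)\ge w\}\,\big[G_r(0)-G_r(c(x))\big]\,\lambda(dx).
\end{aligned}\tag{6.1}
$$

The function $g_t(w)=e^{-m(t)-w}$ also solves (6.1). Indeed, $g_r(0)-g_r(c(x))=e^{-m(r)}(1-\phi(x))$, so the substitution $z=a(r)$ turns the integral into
$$
e^{-\Lambda(t)}\int_0^{a(t)}e^z\,1\{z\le a(t)-w\}\,dz=e^{-\Lambda(t)}\big(e^{a(t)-w}-1\big)_+ .
$$
Adding the first term of (6.1) gives $e^{-\Lambda(t)+a(t)-w}=g_t(w)$.

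The difference $h=G-g$ satisfies $|h|\le1$ and
$$
|h_t(w)|\le\int_{S_t\setminus S_s}\big(|h_r(0)|+|h_r(c(x))|\big)\lambda(dx).
$$
Iteration yields $|h_t(w)|\le(2\Lambda(t))^j/j!$ for every $j$. Hence $G=g$.

A second application of the Mecke equation gives
$$
\mathbb P(Y_{k+1}\in dx,\ W_{\tau(x)}\ge w)=G_{\tau(x)}(c(x)+w)\,\lambda(dx)=e^{-w}\,\phi(x)e^{-m(\tau(x))}\lambda(dx).
$$
This is the product of an exponential tail and (2.2), which completes the induction. The laws of the finite lists determine the law of the output.

(ii) For an online thinning, let $p_t$ be the probability of no deletion in $S_t$ given $\eta$, obtained by integrating over the auxiliary randomness. It is nonincreasing in $t$ and depends only on the input in $S_t$. For every event $F$ determined by a pattern in $S_t$,
$$
\mathbb E[p_t1_F(\eta)]\le\mathbb P(\zeta\in F)=\mathbb E[Z_t(\eta)1_F(\eta)].
$$
Thus $p_t\le Z_t$ almost surely. It follows that almost surely $p_t\le p_s\le Z_s$ for all rational $s\le t$ and for $s=t$. Right-continuity gives the asserted bound.

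Under the record rule, $W_s=W_0+\log Z_s(\eta)$ until the first deletion. There is consequently no deletion in $S_t$ exactly when $W_0\ge-\log\inf_{s\le t}Z_s(\eta)$. Given $\eta$, this has probability $\inf_{s\le t}Z_s(\eta)$.

(iii) Let $\tilde Z$ be the process (2.3) for the retention function $\phi^2$. Then
$$
Z_t^2=\tilde Z_t\exp\int_{S_t}(1-\phi)^2d\lambda,
$$
so $\mathbb EZ_t^2\le e^{v^2}$. By (ii) and Doob's $L^2$ inequality,
$$
\mathbb P(D>0)=\mathbb E\big[1-\inf_tZ_t\big]\le\mathbb E\sup_t|Z_t-1|\le2\sqrt{e^{v^2}-1}.
$$
The right side is at most $3v$ when $v\le\frac13$. For larger $v$ the claim is trivial. ∎

### 6.2 Proof of Theorem 4.1(i) and (ii)

(i) Choose sets $F_k\uparrow S$ of finite $\lambda$-measure. The restrictions of $\lambda$ and $\mu$ to $F_k^c$ still have infinite Hellinger distance, so their Poisson laws are mutually singular. The probability that no point outside $F_k$ is deleted is therefore zero. If $D<\infty$, this event occurs for some $k$. Hence $D=\infty$ almost surely.

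(ii) Fix $n\ge1$. Let $0\le u\le1$ satisfy $\int u^2d\lambda\le n^2$, and put $\Delta=\int u\varepsilon\,d\lambda$. We first show that
$$
\mathbb E\min(D,n)\ge\tfrac29\min(n,\Delta). \tag{6.2}
$$
By monotone convergence, we may assume that $\lambda\{u>0\}<\infty$.

For $0\le\theta\le1/n$, consider the characteristic functions
$$
z_\lambda=\mathbb Ee^{i\theta\int u\,d\eta}=\exp\int(e^{i\theta u}-1)\,d\lambda,\qquad z_\mu=\mathbb Ee^{i\theta\int u\,d\zeta}=\exp\int(e^{i\theta u}-1)\,d\mu .
$$
Since $0\le\int u\,d\eta-\int u\,d\zeta\le D$,
$$
|z_\lambda-z_\mu|\le\mathbb E\min(2,\theta D)\le\tfrac2n\,\mathbb E\min(D,n). \tag{6.3}
$$

On the other hand, $|z_\lambda|\ge\exp(-\frac12\theta^2\int u^2d\lambda)\ge e^{-1/2}$. The arguments of $z_\lambda$ and $z_\mu$ differ by
$$
\omega(\theta)=\int\sin(\theta u)\,\varepsilon\,d\lambda .
$$
This function is continuous, with $\omega(0)=0$ and $\omega(1/n)\ge(\sin1)\Delta/n$. Choose $\theta$ so that $\omega(\theta)=(\sin1)\min(1,\Delta/n)$. The distance from $z_\lambda$ to the line through $0$ and $z_\mu$ is $|z_\lambda|\sin\omega(\theta)$. By concavity of the sine on $[0,1]$,
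$$
|z_\lambda-z_\mu|\ge e^{-1/2}\sin(\sin1)\min(1,\Delta/n)\ge\tfrac49\min(1,\Delta/n).
$$
Together with (6.3), this proves (6.2).

It remains to find $u$ with $K(n)\le2\Delta$. If $\lambda\{\varepsilon>0\}\le n^2$, take $u=1\{\varepsilon>0\}$, so that $\Delta=\int\varepsilon\,d\lambda\ge K(n)$.

Otherwise take $u=\min(1,\varepsilon/s)$. As $s$ runs through $(0,\infty)$, the integral $\int u^2d\lambda$ is finite and decreases continuously from $\lambda\{\varepsilon>0\}$ to $0$. Choose $s$ so that it equals $n^2$, and put $A=\{\varepsilon>s\}$. Then $\int_A\varepsilon\,d\lambda\le\Delta$. Since $\varepsilon\ge su$ everywhere, with equality on $A^c$,
$$
n\Big(\int_{A^c}\varepsilon^2d\lambda\Big)^{1/2}\le sn^2=s\int u^2d\lambda\le\Delta .
$$
Thus $K(n)\le2\Delta$, and (6.2) gives the claim. ∎

### 6.3 Proof of Theorem 4.1(iii)

The case $\sigma=0$ is trivial, so assume that $\sigma>0$.

*Construction of the layers.* For $j\ge1$, let
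$$
s_j=\sup\Big\{s:\int_{\varepsilon<s}\varepsilon^2d\lambda\le4^{-j}\sigma^2\Big\}.
$$
Then $0<s_j\le1$, and
$$
\int_{\varepsilon<s_j}\varepsilon^2d\lambda\le4^{-j}\sigma^2\le\int_{\varepsilon\le s_j}\varepsilon^2d\lambda .
$$
By (2.1), there is $r_j\in[0,\infty]$ for which
$$
C_j=\{\varepsilon<s_j\}\cup\{\varepsilon=s_j,\ \tau>r_j\}
$$
satisfies (4.3). These sets decrease, because $s_{j+1}\le s_j$ and equality forces $r_{j+1}>r_j$.

*Output law and finiteness.* On $\bigcap_jC_j$ we have $\varepsilon=0$ almost everywhere. The inputs on this set and on the different layers are independent. By Theorem 3.1(i), the combined output has law $P_\mu$. Each decision uses only earlier points of the same layer and that layer's initial balance, so the rule is online.

Let $D_j$ be the number of deletions in $A_j$. Since $\int_{A_j}\varepsilon^2d\lambda=\frac34\,4^{-j}\sigma^2$, formula (1.1) and Theorem 3.1(iii) give
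$$
\mathbb ED_j=\int_{A_j}\varepsilon\,d\lambda<\infty,\qquad\mathbb P(D_j>0)\le\tfrac{3\sqrt3}2\,2^{-j}\sigma .
$$
The Borel–Cantelli lemma shows that $D=\sum_jD_j$ is almost surely finite. Moreover, for every $J\ge0$,
$$
\mathbb E\min(D,n)\le\sum_{j<J}\mathbb ED_j+n\sum_{j\ge J}\mathbb P(D_j>0)\le\int_{S\setminus C_J}\varepsilon\,d\lambda+3\sqrt3\,n\,2^{-J}\sigma. \tag{6.4}
$$

*Comparison with $K$.* Fix a measurable set $A$, and put $b=(\int_{A^c}\varepsilon^2d\lambda)^{1/2}$. It suffices to prove that
$$
\mathbb E\min(D,n)\le\int_A\varepsilon\,d\lambda+11nb. \tag{6.5}
$$
If $b=0$, this follows from (1.1). Otherwise choose $J\ge0$ with $2^{-J-1}\sigma<b\le2^{-J}\sigma$. The last term of (6.4) is then at most $6\sqrt3\,nb\le11nb$.

Put $B=S\setminus C_J$. If $J=0$, then $B$ is empty and (6.5) follows. If $J\ge1$, then
$$
\int_B\varepsilon^2d\lambda=\sigma^2-4^{-J}\sigma^2\le\sigma^2-b^2=\int_A\varepsilon^2d\lambda .
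$$
Using the threshold in (4.3), we obtain
$$
\int_{B\setminus A}\varepsilon\,d\lambda\le\frac1{s_J}\int_{B\setminus A}\varepsilon^2d\lambda\le\frac1{s_J}\int_{A\setminus B}\varepsilon^2d\lambda\le\int_{A\setminus B}\varepsilon\,d\lambda .
$$
Hence $\int_B\varepsilon\,d\lambda\le\int_A\varepsilon\,d\lambda$, which proves (6.5). Taking the infimum over $A$ and using $\min(D,n)\le n$ completes the proof. ∎

### 6.4 Proof of Theorem 4.3

Put $r=2/(1+p)\in(1,2)$. Each of the three conditions implies $\sigma<\infty$. For (i), this follows from Theorem 4.1(i). For (iii), monotonicity gives $\lambda\{\varepsilon>s\}=O(s^{-r})$, which suffices because $r<2$. We may therefore assume that $\sigma<\infty$.

For $k\in\{1,2,\dots,\infty\}$,
$$
k^p\asymp\sum_{n\ge1}n^{p-2}\min(k,n),
$$
with constants depending only on $p$. Also, $K$ is nondecreasing and $K(t)\le\sigma t$. Theorem 4.1 now shows that each of (i) and (ii) is equivalent to
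$$
\int_0^\infty t^{p-2}K(t)\,dt<\infty. \tag{6.6}
$$

Consider Peetre's functional
$$
\tilde K(t)=\inf\{\|f\|_{L^1(\lambda)}+t\|g\|_{L^2(\lambda)}:\varepsilon=f+g\}.
$$
Clearly $\tilde K\le K$, and choosing $A=\{|f|\ge|g|\}$ in (4.1) gives $K\le2\tilde K$.

The real interpolation theorem for Lebesgue spaces [4, Theorem 5.3.1] states that $(L^1,L^2)_{\vartheta,1}=L^{r,1}$ when $0<\vartheta<1$ and $1/r=1-\vartheta/2$. Explicitly,
$$
\int_0^\infty t^{-\vartheta-1}\tilde K(t)\,dt<\infty\quad\Longleftrightarrow\quad\int_0^\infty\lambda\{\varepsilon>s\}^{1/r}ds<\infty .
$$
With $\vartheta=1-p$, this is the equivalence of (6.6) and (iii). ∎

## 7 Conclusions

For ordered intensities satisfying (2.1), the Hellinger criterion for absolute continuity is also the criterion for converting one sample into the other online with finitely many deletions. Finite Rényi divergences imply no moment bound on the number of deletions. Its optimal truncated means are given, up to universal constants, by the combination (4.1) of removed mass and Tsallis divergence.

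Two questions remain open. The constants $1/9$ and $11$ have not been optimised, and it is not settled here whether, for constant rates on a bounded interval, the record rule exactly minimises every nondecreasing concave cost among online rules. For history-dependent targets, Theorem 3.3 decides finiteness, but no counterpart of the two-sided bound in Theorem 4.1 has been proved.
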